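\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CD}{\mathcal{CD}}
\newcommand{\one}{\mathbf{1}}

\title{Completing the Hierarchy of Circuit Distances in Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Borgwardt, De Loera and Finhold arranged twelve distances between the vertices of a polyhedron, among them the graph distance and the circuit distance, in a hierarchy. They showed that all but two of its inequalities are strict, and conjectured that these two are strict as well. We prove the conjecture with a polytope of dimension five, which is the least possible. We also show that, for any two of the twelve distances, either the hierarchy bounds the first by the second, or the first can be arbitrarily large while the second is at most four. Finally, for the six distances that allow non-maximal steps, we estimate the gaps in dimension $n$. In particular, among pairs of vertices joined by a feasible circuit walk of four steps, the worst-case length of a shortest feasible circuit walk without opposite steps is $\Theta(\sqrt n)$.
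\end{abstract}

\section{Introduction}

The Simplex method solves a linear program by following edges of the feasible region, so distances in the graph of a polyhedron limit how fast it can be. Borgwardt, Finhold and Hemmecke \cite{bfh} proposed to study these distances through a relaxation, in which a walk may use every direction that becomes an edge direction after a translation of the facets. Borgwardt, De Loera and Finhold \cite{bdf} then varied the rules for such walks and obtained a hierarchy of twelve distances. In this paper we determine, for every two of them, whether one is bounded in terms of the other.

We consider rational polyhedra $P=\{x\in\R^n: Bx\le d\}$, where $B$ has rank $n$. Equality constraints can be removed by choosing coordinates on their solution space. We view the rows of $B$ as linear forms. A \emph{circuit} is a nonzero vector on which $n-1$ linearly independent rows vanish; we do not normalize its length. A \emph{circuit walk} of length $k$ from $u$ to $v$ is a sequence $u=x^0,\dots,x^k=v$ whose \emph{steps} $x^j-x^{j-1}$ are circuits. Following \cite{bdf}, the walk is
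\begin{enumerate}
\item[\textbf{(e)}] an \emph{edge walk} if consecutive points are adjacent vertices of $P$;
\item[\textbf{(f)}] \emph{feasible} if all its points lie in $P$;
\item[\textbf{(m)}] \emph{maximal} if no step can be prolonged within $P$;
\item[\textbf{(r)}] \emph{non-repetitive} if no step is a positive multiple of another;
\item[\textbf{(b)}] \emph{non-backwards} if no two steps are \emph{opposite}, that is, negative multiples of each other;
\item[\textbf{(s)}] \emph{sign-compatible} if no row is positive on one step and negative on another.
\end{enumerate}
For a set $X$ of these letters, $\CD_X(u,v)$ is the least length of a walk from the vertex $u$ to the vertex $v$ that has all the properties in $X$. The \emph{$X$-diameter} of $P$ is its maximum over all pairs of vertices. The hierarchy consists of the twelve \emph{types}
\[
\emptyset,\quad f,\quad fb,\quad fr,\quad fbr,\quad fs,\quad fm,\quad fmb,\quad fmr,\quad efm,\quad efmb,\quad efmr .
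\]
We write $\CD$ for $\CD_\emptyset$. The graph distance is $\CD_{efm}$, and the circuit distance of \cite{bfh} is $\CD_{fm}$. A shortest sign-compatible walk is feasible, non-backwards and non-repetitive \cite[Lemma 3]{bdf}, so we identify $fs$ with the set $\{f,b,r,s\}$. Then $X\subseteq Y$ implies $\CD_X\le\CD_Y$, and these inequalities form the hierarchy shown in Figure~\ref{fig}. One writes $\CD_Y>\CD_X$ if, in addition, the two distances differ for some pair of vertices of some polyhedron.

The main theorem of \cite{bdf} establishes this strictness for fourteen of the sixteen lines in the figure. For the other two it is conjectured there that
\begin{equation}\label{conj}
\CD_{fb}>\CD_f\qquad\text{and}\qquad\CD_{fbr}>\CD_{fr}.
\end{equation}
The same paper gives polygons with unbounded gaps for several of the lines that involve maximal walks. Among the six types without \textbf{(m)}, its examples have gaps of one step.

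The hierarchy was subsequently studied for transportation polytopes \cite{bdfm}. Most later work concerns $\CD_{fm}$. It includes bounds for combinatorial polytopes \cite{kps}, bounds in terms of circuit imbalances \cite{dknv}, and Natura's strongly polynomial bound \cite{natura}. Finding shortest sign-compatible walks is NP-hard \cite{bgkls}, and so is finding shortest monotone maximal walks in polygons \cite{bns}. To our knowledge, both parts of \eqref{conj} have remained open.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=1.1,yscale=1.05]
\node (o) at (0,0) {$\CD$};
\node (f) at (0,1) {$\CD_f$};
\node (fb) at (-2,2) {$\CD_{fb}$};
\node (fm) at (0,2) {$\CD_{fm}$};
\node (fr) at (2,2) {$\CD_{fr}$};
\node (fmb) at (-2,3.4) {$\CD_{fmb}$};
\node (efm) at (0,3.4) {$\CD_{efm}$};
\node (fmr) at (2,3.4) {$\CD_{fmr}$};
\node (fbr) at (4.2,3.4) {$\CD_{fbr}$};
\node (efmb) at (-2,4.5) {$\CD_{efmb}$};
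\node (efmr) at (2,4.5) {$\CD_{efmr}$};
\node (fs) at (4.2,4.5) {$\CD_{fs}$};
\draw (o)--(f) (f)--(fm) (f)--(fr) (fb)--(fmb) (fm)--(fmb)
 (fm)--(efm) (fm)--(fmr) (fr)--(fmr) (fb)--(fbr) (fbr)--(fs)
 (fmb)--(efmb) (efm)--(efmb) (efm)--(efmr) (fmr)--(efmr);
\draw[line width=1.8pt] (f)--(fb) (fr)--(fbr);
\end{tikzpicture}
\caption{The hierarchy, with larger distances drawn higher. The bold lines are the two inequalities in \eqref{conj}.}\label{fig}
\end{figure}

\subsection*{Our Contributions}

Our main result says that the hierarchy omits no inequality between two of its distances, and that all of its gaps are unbounded.

\begin{theorem}\label{thm:main}
Let $X$ and $Y$ be two of the twelve types, with $X\not\subseteq Y$. For every $K$ there is a polytope with vertices $u,v$ such that
\[
\CD_Y(u,v)\le4\qquad\text{and}\qquad\CD_X(u,v)\ge K .
\]
Except possibly when both $X\setminus Y=\{r\}$ and $m\in Y$, the polytope can be chosen to have $Y$-diameter at most $4$.
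\end{theorem}

In particular \eqref{conj} holds, for diameters as well as for distances. The constant $4$ cannot be replaced by $3$, because $\CD_f\le3$ implies $\CD_{fb}=\CD_f$. We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}. The dimension of most of the polytopes used there grows with $K$. In Section~\ref{sec:five} we find the first dimension in which \eqref{conj} holds.

\begin{theorem}\label{thm:five}
There is a five-dimensional polytope with $18$ facets and a pair of vertices for which $\CD_f=\CD_{fr}=4$ and $\CD_{fb}=\CD_{fbr}=5$. For $n\le4$ one always has $\CD_{fb}=\CD_f$ and $\CD_{fbr}=\CD_{fr}$.
\end{theorem}

The need for dimension five was already shown in \cite{bdf}; the example is new.

Section~\ref{sec:gaps} concerns the six lines of Figure~\ref{fig} that join types without \textbf{(m)}. Let $G_n(X,Y,k)$ be the largest value of $\CD_X(u,v)$ over all polyhedra in $\R^n$ and all vertices $u,v$ with $\CD_Y(u,v)\le k$.

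\begin{theorem}\label{thm:gaps}
For all $n\ge3$,
\begin{gather*}
G_n(f,\emptyset,2)=G_n(fr,f,3)=G_n(fbr,fb,3)=G_n(fs,fbr,2)=n,\\
\frac{n-3}{44}\le G_n(fbr,fr,5)\le n,\\
\sqrt n-1\le G_n(fb,f,4)\le5\lceil\sqrt n\,\rceil .
\end{gather*}
\end{theorem}

So for five of these six lines the worst ratio of the two distances has order $n$. For the sixth, the order is exactly $\sqrt n$ when $\CD_f=4$, the first value at which a gap can occur. We do not determine the order of $G_n(fb,f,k)$ for $k\ge5$.

Circuits depend on the description of a polyhedron. All our examples are full-dimensional polytopes given by their facet inequalities, so no gap is caused by redundant rows.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We first collect some general facts, and then give examples for each letter that may lie in $X\setminus Y$. Part (a) of the following lemma is the classical conformal decomposition \cite{rock}, combined with Carath\'eodory's theorem. Part (b) comes from the proof of \cite[Lemma 14]{bdf}.

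\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every $x\in\R^n$ is a sum of linearly independent circuits $c^j$ such that each $B_ic^j$ lies between $0$ and $B_ix$. If $p,p+x\in P$, these circuits, taken in any order, form a feasible walk from $p$ to $p+x$. In particular $\CD_{fs}\le n$.
\item[(b)] A feasible walk can be shortened if two consecutive steps are parallel, or if two opposite steps have exactly one step between them. Hence a shortest feasible walk of length at most three is non-backwards. In a shortest feasible walk of length four, only the first and last steps can be opposite.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (b)]
Consecutive parallel steps can be merged. Three steps $\alpha g,c,-\beta g$ with $\alpha,\beta>0$ can be replaced by $(\alpha-\beta)g,c$ if $\alpha\ge\beta$, and by $c,(\alpha-\beta)g$ otherwise. The new intermediate point lies on a segment of the old walk. Here and below, zero steps are omitted.
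\end{proof}

A \emph{basis} of a circuit is a set of $n-1$ independent rows that vanish on it. If all rows of a basis vanish on a vector $x\ne0$, then the circuit is parallel to $x$.

Most of our polytopes have coordinates $(y,t)$, where $y\in[0,1]^N$ and $N=n-1$. We write $\sigma(y)=\sum_iy_i$, and $\one_T$ for the incidence vector of a set $T$. We call $t$ the \emph{height}, and steps parallel to the unit vector $e_t$ \emph{vertical}. Lower bounds on $t$ are \emph{floors} and upper bounds are \emph{roofs}. Every basis of a non-vertical step contains a floor or roof row. If only $j$ rows of a basis differ from the coordinate rows $y_i$, then at most $j$ entries of $y$ change in that step.

In each example the other inequalities describe a polytope in $y$-space irredundantly, and over its interior all floors lie strictly below all roofs. The whole description is then irredundant as soon as each floor is the only highest one, and each roof the only lowest one, somewhere over this polytope.

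Rows of the form $t+y_i$ occur in the three- and four-dimensional examples of \cite[Lemmas 12 and 13]{bdf}. We use them to create circuits that change many entries of $y$ but hardly change the height. We begin with the letter $b$.

\begin{lemma}[$\CD_{fb}$ versus $\CD_{efmr}$]\label{lem:b}
For $n\ge3$, there is an $n$-dimensional polytope of $efmr$-diameter at most four with a pair of vertices for which $\CD_{fb}\ge\sqrt n-1$.
\end{lemma}

\begin{proof}
Let $h=\lfloor N/2\rfloor$ and
\[
P=\{(y,t):\ y\in[0,1]^N,\quad t\ge|\sigma(y)-h|,\quad t+y_i\le n+1\ \text{ for all } i\}.
\]
The two floors are the highest ones where $\sigma(y)>h$ and $\sigma(y)<h$, respectively. Roof $i$ is the lowest one where $y_i$ is the only largest entry. So the description is irredundant.

At a vertex, a floor or a roof is tight, but not both. If a floor is tight, then either $N$ coordinate bounds are tight, or $N-1$ of them are tight and $\sigma(y)=h$. In both cases $y\in\{0,1\}^N$. Suppose that a roof is tight and that $y$ has a fractional entry, and let $T$ be the set of positions with this value. One can then move in both directions along $(\one_T,-1)$ if the value is $\max_iy_i$, and along $(\one_T,0)$ otherwise. So all vertices lie on the vertical edges over $\{0,1\}^N$.

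For $T\ne\emptyset$, the equations $y_i=0$ $(i\notin T)$ and $t+y_i=n+1$ $(i\in T)$ define an edge from $(0,n+1)$ to $(\one_T,n)$. Vertices over distinct points $\one_S$ and $\one_T$ are therefore joined by an edge walk whose directions form a subsequence of
\[
e_t,\quad(-\one_S,1),\quad(\one_T,-1),\quad-e_t .
\]
The second is omitted if $S=\emptyset$ and the third if $T=\emptyset$, so the walk is non-repetitive.

\medskip
\noindent\underline{Claim}: A feasible non-vertical step from $(y,t)$ to $(y',t')$ satisfies $|t'-t|\le1$ and $\|y'-y\|_1\le t+t'+2$.

\smallskip
\noindent\textit{Proof of claim:} Write the step as $(\eta,\tau)$, and call $i$ exceptional if $\eta_i\notin\{0,-\tau\}$. If two indices $i,j$ are exceptional, then every row that vanishes on the step vanishes on $(e_i-e_j,0)$. The step is parallel to this vector, and the claim holds.

Otherwise all nonzero entries of $\eta$, with at most one exception, are equal. Together with the floor inequalities, this gives
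\[
\|\eta\|_1\le|\sigma(\eta)|+2\le t+t'+2 .
\]
If roof row $i$ vanishes on the step, then $|\tau|=|\eta_i|\le1$. If no roof row vanishes, then a floor row does, and every nonzero entry of $\eta$ is exceptional. So $|\tau|=|\sigma(\eta)|\le1$, and the claim follows.
\medskip

Let $u=(\one_I,0)$ and $v=(\one_J,0)$, where $I$ and $J$ are disjoint sets of size $h$. Consider a feasible non-backwards walk of length $k$ between these vertices. After reversing it if necessary, we may assume that no vertical step goes up. Its heights then satisfy $t_j\le j$ and $t_0=t_k=0$. Hence
\[
n-2\le2h=\|\one_I-\one_J\|_1\le\sum_{j=1}^k(t_{j-1}+t_j+2)\le k(k+1).
\]
As $k\ge1$, we get $(k+1)^2\ge n$.
\end{proof}

One family of polytopes serves for both of the letters $f$ and $r$.

\begin{lemma}[$\CD_f$ versus $\CD$, and $\CD_{fr}$ versus $\CD_{fb}$]\label{lem:fr}
For $n\ge3$, there are $n$-dimensional polytopes with the following properties.
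\begin{enumerate}
\item[(a)] The $\emptyset$-diameter is at most three, and some pair of vertices has $\CD\le2$ and $\CD_f=n$.
\item[(b)] The $fb$-diameter is at most four, and some pair of vertices has $\CD_{fb}\le3$ and $\CD_{fr}=n$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\beta\ge1$ let
\[
P_\beta=\{(y,t):\ y\in[0,1]^N,\quad -1\le t-2\sigma(y)\le\beta,\quad t\ge y_i\ \text{ for all } i\},
\]
with the vertices $u=0$ and $v=(\one,2N+\beta)$. The floor $t\ge y_i$ is the highest one where $y$ is small and $y_i$ is its only largest entry. The remaining floor is the highest one near $y=\one$. So the description is irredundant. All vectors $(\one_T,1)$ are circuits.

A feasible vertical step changes the height by at most $\beta+1$. Any other feasible step changes it by at most $2$: either a row $t-y_i$ vanishes on the step, or its basis consists of $t-2\sigma(y)$ and $N-1$ coordinate rows.

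Every vertex has the form $(\theta\one_T,t)$. If no inequality $t\ge y_i$ is tight, then $N$ coordinate bounds are. If one of them is tight and some $y_j=1$, then $t=1$ and $\sigma(y)\le1$, so $y=e_j$. In the remaining case, all tight inequalities but at most one belong to the cone $\{0\le y_i\le t\text{ for all }i\}$. The vertex then lies on an extreme ray of this cone, and these rays are spanned by the vectors $(\one_T,1)$.

(a) Take $\beta=1$. The difference of two vertices is a linear combination of three circuits $(\one_S,1)$, $(\one_T,1)$ and $e_t$. Moreover $v-u=(\one,1)+2Ne_t$. A feasible walk from $u$ to $v$ has to rise by $2N+1$ and gains at most $2$ per step. So it has at least $N+1=n$ steps, and Lemma~\ref{lem:basic}(a) gives $\CD_f=n$.

(b) Take $\beta=2N$. The walk $u,\ (0,2N-1),\ (\one,2N),\ v$ is feasible and non-backwards. A feasible non-repetitive walk from $u$ to $v$ has to rise by $4N$, with at most one upward vertical step. Without such a step it has length at least $2N\ge n$. With one, the other steps must rise by at least $2N-1$, so there are at least $N$ of them. Hence $\CD_{fr}=n$.

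To bound the diameter, call a vertex low if $t\le2N-1$, and high otherwise. No floor is tight at a high vertex, so it has the form $(\one_T,2N+2|T|)$. A low vertex $(\theta\one_S,t)$ reaches the vertical edge over $0$ in at most one feasible step, namely $-\theta(\one_S,1)$. Here we take $\theta=0$ if $S=\emptyset$. A high vertex is on the vertical edge over $\one$, or reaches it by the step $(\one-\one_T,1)$. So two vertices of the same kind have $\CD_f\le3$, and thus $\CD_{fb}\le3$ by Lemma~\ref{lem:basic}(b). From a low vertex to a high vertex we walk through
\[
(\theta\one_S,\,2N-1+\theta),\qquad(0,\,2N-1),\qquad(\one_T,\,2N).
\]
These points lie in $[0,1]^N\times[2N-1,2N]\subseteq P_\beta$. Only the two middle steps can be opposite, and in that case we merge them.
\end{proof}

The next example shows that repetitions can be needed even when there is a short non-backwards edge walk.

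\begin{lemma}[$\CD_{fr}$ versus $\CD_{efmb}$]\label{lem:redge}
For $h\ge2$, there is a polytope of dimension $2h+1$ with a pair of vertices for which $\CD_{efmb}\le4$ and $\CD_{fr}\ge h/6$.
\end{lemma}

\begin{proof}
Let $P$ consist of all $(p,q,t)$ with $p,q\in[0,1]^h$, $\sigma(p)+\sigma(q)\le h$, and
\[
q_i-(h+i)\sigma(p)\le t\le(h+i)\sigma(q)-p_i\qquad(i=1,\dots,h).
\]
The lowest roof exceeds the highest floor by at least $h(\sigma(p)+\sigma(q))$ and by at most $h(h+1)$. Roof $i$ is the lowest one where $q=0$ and $p_i$ is the only largest entry of $p$, and the floors behave symmetrically. So the description is irredundant. Consider the walk
\[
u=(\one,0,-h(h+1)),\quad(\one,0,-1),\quad(0,0,0),\quad(0,\one,1),\quad(0,\one,h(h+1))=v .
\]
Its first and last segments are vertical edges. The second is the face on which $q=0$ and all roofs are tight. The third is the face on which $p=0$ and all floors are tight. So this is an edge walk, and it is non-backwards.

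Let $(\Delta p,\Delta q,\tau)$ be a feasible non-vertical step. If two roof rows $i,j$ vanish on it, then $(i-j)\sigma(\Delta q)=\Delta p_i-\Delta p_j$. Hence $|\sigma(\Delta q)|\le2$ and $|\tau|\le4h+1$. Two floor rows give the same bound. Otherwise a basis has at most three rows that are not coordinate rows, one of which is a floor or a roof. Then at most three entries of $(p,q)$ change, and $|\tau|\le6h+1$.

A walk from $u$ to $v$ rises by $2h(h+1)$. If it is feasible and non-repetitive, vertical steps supply at most half of this. So its length is at least $h(h+1)/(6h+1)\ge h/6$.
\end{proof}

For the letter $s$ it is enough to extend the example of \cite[Lemma 13]{bdf} to all dimensions. The observation on nonnegative circuits in the proof also appears in \cite{kps}.

\begin{lemma}[$\CD_{fs}$ versus all other distances]\label{lem:s}
For $n\ge3$, there is an $n$-dimensional polytope with two vertices that are joined by two non-parallel edges and have $\CD_{fs}=n$. There is also one of $fs$-diameter at least $n-1$ in which any two vertices are adjacent or joined by two non-parallel edges.
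\end{lemma}

\begin{proof}
The first polytope is given by $y\in[0,1]^N$, $t\ge0$ and $t+y_i\le2$ for all $i$. Its vertices $u=0$ and $v=(\one,1)$ are both adjacent to $(0,2)$. The second is given by $y\ge0$, $t\ge0$ and $t+y_i\le1$ for all $i$. It is a pyramid over a cube, and we take $u=0$ and $v=(\one,0)$.

In both cases the steps of a sign-compatible walk from $u$ to $v$ are nonnegative, and the rows are nonnegative up to sign. A row that vanishes on such a step therefore vanishes on every unit vector in its support. So each step changes only one coordinate, and $n$, respectively $n-1$, steps are needed.
\end{proof}

The letters $m$ and $e$ are covered by polygons. Part (a) below is \cite[Lemma 15]{bdf}, where the slopes may be chosen rational. Part (b) is a rational version of \cite[Lemma 16]{bdf}.

\begin{lemma}\label{lem:polygons}
Let $k\ge4$ be even.
\begin{enumerate}
\item[(a)] There is a $k$-gon of $fm$-diameter $k/2$.
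\item[(b)] There is a $k$-gon whose $fmb$- and $fmr$-diameters are at most two.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (b)]
Take the vertices $(i,i^2)$ for $1\le i\le k$. The chord from vertex $i$ to vertex $j$ has slope $i+j$. If $i+j$ is odd, the chord is parallel to an edge and is a maximal step. Two vertices of equal parity are joined by two non-parallel chords of this kind.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:main}.}
Choose a letter in $X\setminus Y$, different from $r$ if possible.
\begin{itemize}
\item If it is $f$, then $Y=\emptyset$. Apply Lemma~\ref{lem:fr}(a).
\item If it is $b$, then $X\supseteq fb$ and $Y\subseteq efmr$. Apply Lemma~\ref{lem:b}.
\item If it is $s$, apply the second part of Lemma~\ref{lem:s}. A walk along one edge or two non-parallel edges has the other five properties.
\item If it is $m$, then $X\supseteq fm$ and $Y\subseteq fs$. Apply Lemma~\ref{lem:polygons}(a), and recall that $\CD_{fs}\le2$ in the plane.
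\item If it is $e$, then $X\supseteq efm$, and $Y$ is contained in $fmb$, $fmr$ or $fs$. Apply Lemma~\ref{lem:polygons}(b); the graph diameter is $k/2$.
\item If it is $r$ and $m\notin Y$, then $X\supseteq fr$ and $Y\subseteq fb$. Apply Lemma~\ref{lem:fr}(b).
\end{itemize}
In all these cases the $Y$-diameter is at most four. In the remaining case $X\setminus Y=\{r\}$ and $m\in Y$. Then $X\supseteq fr$ and $Y\subseteq efmb$, and Lemma~\ref{lem:redge} applies.\hfill$\square$

\section{The hierarchy in dimension five}\label{sec:five}

Counting steps as in Lemma~\ref{lem:b} is too coarse in dimension five. Instead, we place a backwards walk in a three-dimensional subspace $L$ and tilt the facets generically outside $L$. This leaves so few candidates for a walk of length four that we can exclude them one by one.

\begin{lemma}[$\CD_{fb(r)}>\CD_{f(r)}$]\label{lem:five}
For $n=5$, there is a polytope with $18$ facets and a pair of vertices for which $\CD_{fr}\le4$ and $\CD_{fb}\ge5$.
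\end{lemma}

\begin{proof}
Use coordinates $(\xi,\eta,t,z)$ with $z\in\R^2$, and let $L=\{z=0\}$. Set $\delta=1/100$.

\medskip
\emph{The rows on $L$.} For $0<\varepsilon<1/12$ consider fourteen linear forms on $L$. Two of them are the floors $\ell_\pm=t\pm(\xi-\eta)$. The others form three \emph{families}, indexed by $i=1,2,3,4$:
\[
\text{the walls }\ \xi+i\eta,\qquad\text{the roofs }\ t+\varepsilon i\eta,\qquad\text{the roofs }\ t+\varepsilon i\xi .
\]
The families vanish on $e_t$, $e_\xi$ and $e_\eta$, respectively.

No two of the forms are proportional, and three are dependent only if they lie in one family. To see this, represent $t+\alpha\xi+\beta\eta$ by the point $(\alpha,\beta)$, and wall $i$ by the point at infinity of slope $i$. The finite points are $(0,\varepsilon i)$, $(\varepsilon j,0)$ and $\pm(1,-1)$. No line through two of them has a finite positive slope, so none contains a wall. Each axis contains only its own family, and the line through the floors contains no roof. The line through $(0,\varepsilon i)$ and $(\varepsilon j,0)$ contains a floor only if $|1/i-1/j|=\varepsilon$, which is impossible.

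So a minimal dependent set $C$ of these forms either has four elements or is a triple within a family. For each such $C$, fix a relation $\sum_{\ell\in C}\gamma^C_\ell\,\ell=0$ with nonzero coefficients.

\medskip
\emph{The rows on $\R^5$.} We extend each form to $\hat\ell=\ell+w_\ell\cdot z$ with $w_\ell\in\mathbb Q^2$, and put $w_C=\sum_{\ell\in C}\gamma^C_\ell w_\ell$. Let $R$ be the set on which all four extended walls take values in $[0,6]$. We choose a rational $\varepsilon$ and the vectors $w_\ell$ so that:
\begin{enumerate}
\item[(i)] The extended walls are independent. On $R$, every extended roof differs from $t$ by at most $\delta$, and $|\hat\ell_\pm-\ell_\pm|\le\delta$.
\item[(ii)] For $C\ne C'$, the vectors $w_C$ and $w_{C'}$ are independent.
\end{enumerate}
Start with $w_\ell=(i^2,i^3)$ for wall $i$, and $w_\ell=0$ for all other forms. The extended walls form a Vandermonde matrix in $(\xi,\eta,z)$. So these four coordinates are bounded on $R$, uniformly under small changes of the $w_\ell$. Hence, for a sufficiently small fixed $\varepsilon$, property (i) holds in a neighborhood of the starting values. For $C\ne C'$, the coefficient vectors $\gamma^C$ and $\gamma^{C'}$ have different supports and are independent. So $\det(w_C,w_{C'})$ is a nonzero polynomial in the $w_\ell$, and some rational point of the neighborhood satisfies (ii).

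The four extended forms of a family are independent. Indeed, a relation among them restricts to a relation on $L$. This is a combination of $\gamma^C$ and $\gamma^{C'}$ for two triples $C,C'$ in the family, and it is trivial by (ii). Thus $e_t,e_\xi,e_\eta$ are circuits. Conversely, a basis of a circuit in $L$ restricts to four forms of rank at most two, which must be a family. So every circuit in $L$ is parallel to $e_t$, $e_\xi$ or $e_\eta$.

\medskip
\emph{The polytope.} Only finitely many subspaces are spanned by circuits, and those not containing $L$ meet $L$ in proper subspaces. We can therefore choose a rational point $v=(\xi_0,\eta_0,t_0,0)$ with
\[
|\xi_0-1|<\delta,\qquad|\eta_0-1|<\delta,\qquad|t_0|<\xi_0-\eta_0<\delta,
\]
such that:
\begin{enumerate}
\item[(iii)] If the span of a set of circuits contains $v$, then it contains $L$.
\end{enumerate}
For a large integer $H$, define $P$ by
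\begin{gather*}
0\le\hat\ell(x)\le\ell(v)\quad\text{for each wall }\ell,\qquad\hat\ell_+(x)\ge0,\qquad\hat\ell_-(x)\ge\ell_-(v),\\
\hat\ell(x)\le H+\varepsilon i^2/10\quad\text{for both roofs $\ell$ of index $i$},\quad i=1,2,3,4.
\end{gather*}
This is a polytope contained in $R$. As $H$ is large, the eight wall inequalities define facets. For $z=0$, the floors $\ell_+$ and $\ell_-$ are the highest ones at $(\xi,\eta)=(0,\frac12)$ and $(\frac12,0)$, respectively. The two roofs of index $i$ are the only lowest ones at $(0,i/5)$ and $(i/5,0)$, respectively. All these points lie strictly between the walls, so $P$ has $18$ facets.

We have $\ell_+(v)>0$ and $-2\delta<\ell_-(v)<0$. So $u=0$ and $v$ lie in $P$. They are vertices, since four walls and a floor are tight at each. By (i), the floor inequalities imply
\begin{equation}\label{valley}
|\xi-\eta|\le t+3\delta\qquad\text{on }P.
\end{equation}
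The walk
\[
u,\quad(0,0,2,0),\quad(\xi_0,0,2,0),\quad(\xi_0,\eta_0,2,0),\quad v
\]
is feasible and non-repetitive, so $\CD_{fr}(u,v)\le4$.

\medskip
\emph{The lower bound.} Suppose that some feasible non-backwards walk from $u$ to $v$ has at most four steps. By (iii) their span contains $L$, so their $z$-components lie on one line. Call a step \emph{outer} if its $z$-component is nonzero.

A basis of an outer step restricts to four forms on $L$, and these contain a minimal dependent set $C$. Applying the relation $\gamma^C$ to the step shows that its $z$-component is orthogonal to $w_C$. By (ii), the set $C$ is the same for all outer steps. Their sum lies in $L$, and all forms in $C$ vanish on it. In particular, if there is an outer step, then there are at least two.

\smallskip
\emph{Case 1: $|C|=4$.} The outer steps have a common basis, so they are parallel. Their $z$-components sum to zero, so two of them are opposite. This is a contradiction.

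\smallskip
\emph{Case 2: $C$ consists of three walls.} The outer steps sum to a multiple of $e_t$. So there are exactly two of them, and the other two steps are $\xi_0e_\xi$ and $\eta_0e_\eta$. By \eqref{valley}, neither of the latter can start at $u$ or end at $v$. Hence they are the second and third steps, and the first step $c$ is outer.

Let $\ell$ be the wall outside $C$. We have $\hat\ell(c)\ne0$ because $c$ is not parallel to $e_t$, and so $\hat\ell(c)>0$ by feasibility. After three steps, $\hat\ell$ has the value $\hat\ell(c)+\ell(v)>\ell(v)$. The walk has left $P$, a contradiction.

\smallskip
\emph{Case 3: $C$ lies in a family of roofs, or there is no outer step.} On each non-vertical step some extended roof vanishes. By (i), such a step changes the height by at most $2\delta$. The vertical steps all go up or all go down. Measuring from $v$ in the first case and from $u$ in the second, we find $t\le9\delta$ along the whole walk. By \eqref{valley}, each step parallel to $e_\xi$ or $e_\eta$ then has length at most $24\delta$.

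The outer steps sum to a multiple of one of $e_\xi,e_\eta$. The steps parallel to the other must therefore have total length at least $1-\delta=99\delta$. This exceeds $4\cdot24\delta$, a contradiction.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:five}.}
In the polytope of Lemma~\ref{lem:five} we have $\CD_{fb}=\CD_{fbr}=5$ by Lemma~\ref{lem:basic}(a). Lemma~\ref{lem:basic}(b) then excludes $\CD_f\le3$, so $\CD_f=\CD_{fr}=4$.

For $n\le4$ all four distances are at most four, so we only need to consider walks of length at most three. If such a feasible walk is backwards, Lemma~\ref{lem:basic}(b) gives a shorter one with at most two steps. After merging parallel steps, that walk is non-repetitive. So the original walk was optimal for neither $\CD_f$ nor $\CD_{fr}$.\hfill$\square$

\section{The gaps in dimension $n$}\label{sec:gaps}

Two statements of Theorem~\ref{thm:gaps} remain to be shown. The first is that the square root in Lemma~\ref{lem:b} cannot be improved. We shrink a backwards walk and repeat it, so that only one short backwards step survives, and then replace this step by a zigzag. The zigzag comes from the best term of a conformal decomposition, a standard device in circuit augmentation (see, e.g., \cite{dknv}).

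\begin{lemma}\label{lem:upper}
If two vertices of a polyhedron in $\R^n$ satisfy $\CD_f\le4$, then they satisfy $\CD_{fb}\le5\lceil\sqrt n\,\rceil$.
\end{lemma}

\begin{proof}
Call the vertices $u,v$, and assume $\CD_{fb}(u,v)>4$. By Lemma~\ref{lem:basic}(b), we have $\CD_f(u,v)=4$, and every feasible walk of length four has opposite first and last steps. Take such a walk, with steps
\[
\alpha g,\quad a,\quad b,\quad-\beta g .
\]
The circuits $g,a,b$ are pairwise non-parallel. After reversing the walk if necessary, we have $\alpha\ge\beta>0$.

Subtract $\gamma g$ from the three inner points, letting $\gamma$ grow from $0$. The first and third stay in $P$ for all $\gamma\le\beta$. At $\gamma=\beta$ we would have a shorter walk, so the middle point is stopped earlier. We may therefore assume that at the middle point $x=v+\beta g-b$ some row $i_0$ with $B_{i_0}g<0$ is tight.

\medskip
\emph{Two circuits whose difference is parallel to $g$.} For the rows with $B_ig\ne0$ put $\lambda_i=B_i/(B_ig)$, and define
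\[
\omega(c)=\max_i\lambda_i(c)-\min_i\lambda_i(c).
\]
The function $\omega$ is subadditive and does not change when a multiple of $g$ is added to $c$. Since $v\in P$, we have $\lambda_{i_0}(x-v)\le0$. A basis of $b$ contains a row $i$ with $B_ig\ne0$, and for this row $\lambda_i(x-v)=\beta$. Hence $\omega(x-v)\ge\beta$.

The rows that vanish on $g$ have rank $n-1$. Apply Lemma~\ref{lem:basic}(a) to these rows on $\R^n/\R g$, and to the class of $x-v$. The decomposition has at most $n-1$ terms. One of them is represented by a vector $c$ such that
\begin{itemize}
\item $\omega(c)\ge\beta/(n-1)$;
\item $v+c$ satisfies all inequalities whose rows vanish on $g$;
\item the plane $\Pi$ spanned by $g$ and $c$ is the kernel of $n-2$ independent rows.
\end{itemize}
Set
\[
c^+=c-\big(\min_i\lambda_i(c)\big)g,\qquad c^-=c-\big(\max_i\lambda_i(c)\big)g .
\]
Each of these nonzero vectors of $\Pi$ lies in the kernel of a further row, which does not vanish on $g$. So both are circuits. We have $c^+-c^-=\omega(c)g$, and $g,c^+,c^-$ are pairwise non-parallel.

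Neither $a$ nor $b$ lies in $\Pi$. Suppose that $a\in\Pi$, and decompose $\alpha g+a$ by Lemma~\ref{lem:basic}(a). The terms lie in $\Pi$ and are independent. As $\CD_f(u,v)=4$, there are exactly two. They can replace the first two steps in either order, and in one of the orders the first step is not parallel to $g$. This contradicts the first paragraph. If $b\in\Pi$, we argue in the same way with $b-\beta g$.

\medskip
\emph{The walk.} Let $K=\lceil\sqrt n\,\rceil$. For $j=0,\dots,K-1$, the map
\[
p\mapsto\frac{p+jv+(K-1-j)u}{K}
\]
sends $P$ into itself. It sends our walk to one from $u+\frac jK(v-u)$ to $u+\frac{j+1}K(v-u)$. Concatenate these $K$ walks, and merge the two steps at each junction into $\frac{\alpha-\beta}Kg$. Without its last step, the result leads from $u$ to $v+\frac\beta Kg$ in at most $3K$ steps, all of them positive multiples of $g$, $a$ or $b$.

Cut the last step into $K$ equal pieces, and put $\theta=\beta/(K^2\omega(c))\le1$. Each piece runs from $p+\theta\omega(c)g$ to $p$ for some $p\in v+\R g$. Replace it by the two steps $\theta c^-$ and $-\theta c^+$. The new intermediate point is $p+\theta c^+$. A row that vanishes on $g$ has the same value there as at $v+\theta c$, so its inequality holds. For any other row we have $0\le\lambda_i(c^+)\le\omega(c)$, so its value lies between its values at the two ends of the piece. Thus the point is in $P$.

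We obtain a feasible walk with at most $5K$ steps. They are positive multiples of the pairwise non-parallel circuits $g,a,b,c^-,-c^+$, so the walk is non-backwards.
\end{proof}

This walk repeats its circuits many times. When repetitions are forbidden too, the gap can be linear.

\begin{lemma}[$\CD_{fbr}$ versus $\CD_{fr}$]\label{lem:fbr}
For $h\ge4$, there is a polytope of dimension $2h+2$ with a pair of vertices for which $\CD_{fr}\le5$ and $\CD_{fbr}\ge h/22$.
\end{lemma}

\begin{proof}
Use coordinates $(p,q,t_1,t_2)$ with $p,q\in[0,1]^h$. Impose the four \emph{main} inequalities
\[
h-\sigma(p)-\sigma(q)\le t_1\le h+2,\qquad\sigma(q)\le t_2\le h-\sigma(p),
\]
and, for $1\le i<h$, the \emph{links}
\begin{align*}
t_1+2^{-i}(p_i-p_{i+1})&\le h+2,&t_1+2^{-i}(q_i-q_{i+1})&\le h+2&&(i\text{ odd}),\\
-t_2+2^{-i}(p_i-p_{i+1})&\le0,&t_2+2^{-i}(q_i-q_{i+1})&\le h&&(i\text{ even}).
\end{align*}
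Each inequality is the only tight one at some point of the polytope. For a coordinate bound, take the other entries of $(p,q)$ small and positive, with $t_1=h+1$ and $t_2=h/2$. For a main inequality, take $p$ and $q$ small, positive and strictly increasing. For a link, start from such vectors, exchange the two entries involved, and make the other vector much smaller.

Consider the feasible walk
\begin{gather*}
u=(\one,0,0,0),\quad(\one,0,h,0),\quad(0,0,h,0),\\
(0,0,h,h),\quad(0,\one,h,h),\quad(0,\one,0,h)=v
\end{gather*}
between two vertices. No row involves both $t_1$ and $t_2$, so $e_{t_1}$ and $e_{t_2}$ are circuits. A basis of the second step is formed by the rows $q_i$, $t_1$, $t_2-\sigma(q)$ and the $h-1$ links on $p$. A basis of the fourth is formed by the rows $p_i$, $t_1$, $t_2+\sigma(p)$ and the links on $q$. So $\CD_{fr}(u,v)\le5$.

\medskip
\noindent\underline{Claim}: A feasible step parallel to neither $e_{t_1}$ nor $e_{t_2}$ changes each of $t_1,t_2$ by at most $11$.

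\smallskip
\noindent\textit{Proof of claim:} Fix a basis of the step. It contains a row involving $t_1$ and a row involving $t_2$. So both changes are at most $\|(\Delta p,\Delta q)\|_1$. If the basis contains links of both parities, then both changes are at most $1$.

Otherwise all links in the basis involve the same variable $t_j$. The links of the polytope that involve $t_j$ divide the entries of $(p,q)$ into blocks of size one or two. At least $2h-3$ rows of the basis are coordinate rows or links, and each of these belongs to one block. A block has more basis rows than entries only if it has three rows, whose span then contains the form $t_j$. By independence, this happens for at most one block. So at most four blocks have fewer basis rows than entries. Together they contribute at most $8$ to $\|(\Delta p,\Delta q)\|_1$.

In any other block, either nothing changes, or the block is a pair $\{i,i+1\}$ in which exactly one entry changes, by $2^i|\Delta t_j|\le1$. The indices $i$ have equal parity, so these changes sum to at most $4/3$ for $p$ and at most $4/3$ for $q$. The total is less than $11$, as claimed.
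\medskip

Now take a feasible, non-backwards and non-repetitive walk of length $k$ from $u$ to $v$. It has at most one step parallel to $e_{t_1}$, so each of its points is connected to $u$ or to $v$ by a part of the walk without such a step. Hence $t_1\le11k$ throughout. There is also at most one step parallel to $e_{t_2}$, and its length is at most $h-\sigma(p)-\sigma(q)\le t_1\le11k$. The other steps raise $t_2$ by at most $11k$ in total. Therefore $h\le22k$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{thm:gaps}.}
All the distances in question are at most $n$ by Lemma~\ref{lem:basic}(a). The first line follows from Lemmas~\ref{lem:fr} and \ref{lem:s}, and the third from Lemmas~\ref{lem:b} and \ref{lem:upper}. The lower bound in the second line is trivial for $n<10$. For $n\ge10$, apply Lemma~\ref{lem:fbr} with $h=\lfloor(n-2)/2\rfloor$. If $n$ is odd, take the product with a segment and keep $u,v$ in the same copy of the polytope. This adds only the direction of the segment to the circuits, and does not change the distances from $u$ to $v$.\hfill$\square$

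\begin{thebibliography}{9}

\bibitem{bns} A.~E. Black, C.~N\"obel and R.~Steiner. Short circuit walks in fixed dimension. arXiv:2510.01916.

\bibitem{bdf} S.~Borgwardt, J.~A. De~Loera and E.~Finhold. Edges vs circuits: a hierarchy of diameters in polyhedra. \emph{Advances in Geometry} 16 (2016). Lemma numbers refer to arXiv:1409.7638.

\bibitem{bdfm} S.~Borgwardt, J.~A. De~Loera, E.~Finhold and J.~Miller. The hierarchy of circuit diameters and transportation polytopes. arXiv:1411.1701.

\bibitem{bfh} S.~Borgwardt, E.~Finhold and R.~Hemmecke. On the circuit diameter of dual transportation polyhedra. \emph{SIAM Journal on Discrete Mathematics} 29 (2015). arXiv:1405.3184.

\bibitem{bgkls} S.~Borgwardt, W.~Grewe, S.~Kafer, J.~Lee and L.~Sanit\`a. On the hardness of short and sign-compatible circuit walks. arXiv:2402.01066.

\bibitem{dknv} D.~Dadush, Z.~K. Koh, B.~Natura and L.~A. V\'egh. On circuit diameter bounds via circuit imbalances. arXiv:2111.07913.

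\bibitem{kps} S.~Kafer, K.~Pashkovich and L.~Sanit\`a. On the circuit diameter of some combinatorial polytopes. arXiv:1709.09642.

\bibitem{natura} B.~Natura. Circuit diameter of polyhedra is strongly polynomial. arXiv:2602.06958.

\bibitem{rock} R.~T. Rockafellar. The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and its Applications}, University of North Carolina Press, 1969, 104--127.

\end{thebibliography}

\end{document}
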